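\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Pj}{\mathbb{P}_j}
\newcommand{\PBB}{P_n^{\mathrm{BB}}}
\newcommand{\PL}{P_j^{\ast}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Xn}{\mathcal{X}_n}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Su}{\mathbb{S}}
\DeclareMathOperator{\dist}{dist}

\title{\bf Little Bayesian Bootstraps that Recover the Full Posterior from Subsets of Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we strengthen the consistency theorem for the bag of little Bayesian bootstraps of \citet{BP}, which concerns summaries of a posterior that is recentered within each subset. We keep the Dirichlet weights and change only the partition. A single subset of size $b$ then reproduces each draw of the full Bayesian bootstrap up to $o_P(n^{-1/2})$, without recentering, for all Hadamard differentiable and all locally Lipschitz functionals. On every Donsker class, sorting the data achieves this with some $b=o(n)$. For functionals of a multivariate distribution function, a balanced partition achieves it with $b=\sqrt n$ up to logarithmic factors. We also characterize, for every Donsker class, the subset size needed by any algorithm that treats the functional as a black box. For functionals of smoothness $\alpha\ge1$ on half-spaces in $\mathbb R^p$, the exact requirement is $b\gg n^{p/(\alpha(p+1))}$, and our procedure attains it, with an extrapolated center when $\alpha>1$.
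\end{abstract}

\section{Introduction}

When a dataset is too large to be refitted thousands of times, it is natural to carry out posterior computations on subsets. An analyst who does so would like to report the credible intervals that the whole dataset would have produced. This requires getting both their length and their location right, and the location is the harder part. A random subset of $b$ out of $n$ observations misplaces it by an amount of order $b^{-1/2}$, while the interval has length of order $n^{-1/2}$.

The bag of little bootstraps \citep{KTSJ} and the subsampled double bootstrap \citep{SVS} assess the dispersion of an estimator by placing resamples of nominal size $n$ on random subsets. \citet{BP} adapt both to the Bayesian bootstrap \citep[BB;][]{Rubin}, obtaining the bag of little Bayesian bootstraps (BLBB) and the subsampled double Bayesian bootstrap (SDBB). Their main guarantee concerns a Hadamard differentiable functional on a Donsker class. It says that summaries of the little posteriors, each centered at its own subset estimate, approximate summaries of the centered BB posterior. The higher-order results of \citet{KTSJ}, which assume asymptotic expansions, also concern centered quantities.

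In this paper, we recover the posterior itself. We group the observations into $b$ strata of equal size and give each subset one observation from each stratum. The BLBB weights can then be taken to be the sums of the BB weights over the strata, which couples the two procedures draw by draw. We show that the coupled fluctuations agree on every Donsker class whenever $b\to\infty$, and that the locations agree once $b$ passes a threshold. We then prove matching lower bounds. The change of partition is essential: with random subsets and $b=o(n)$, Hadamard differentiability at the true distribution alone does not ensure even the centered conclusion.

Our constructions draw on the literature on numerical integration and discrepancy. Stratifying along a space-filling curve is known to reduce the variance of a fixed integral \citep{HO,GCW}. \citet{Mendelson} shows that well-chosen signs beat random ones uniformly over subgaussian classes that index a continuous Gaussian process. Our result for sorted data requires no subgaussian condition and no knowledge of the class. Recursive halving and its rates for geometric classes are classical \citep{Mat95,Mat99}, and halving also underlies kernel thinning \citep{DM}. \citet{KL} use Hadamard expansions to select coresets for smooth divergences. For smooth $M$-estimators, \citet{ZDW} study averages of subset estimates and reduce their bias by subsampling. Our contributions are the approximation of the random posterior measure by a subset fixed before any weights are drawn, and the necessary and sufficient subset sizes.

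Section~\ref{main} describes the procedures and their guarantees. Section~\ref{apps} specializes them to distribution functions and logistic regression, and Section~\ref{disc} discusses limitations. The formal statements and all proofs are in the supplementary material that follows.

\section{Stratified data-subsetting for the Bayesian bootstrap}\label{main}

Let $\Xn=\{X_1,\ldots,X_n\}$ be an independent sample from $P_0$ on a Borel set $\mathbb X\subset\mathbb R^p$, with empirical measure $\Pn$. The BB is
\[
\PBB=\sum_{i=1}^nW_i\delta_{X_i},\qquad (W_1,\ldots,W_n)\sim{\rm Dirichlet}(1,\ldots,1).
\]
Suppose that $n=Kb$ and that the data are partitioned into $K$ subsets of size $b$. Subset $j$ has empirical measure $\Pj$, and its little Bayesian bootstrap $\PL$ puts ${\rm Dirichlet}(K,\ldots,K)$ weights on its points. The BLBB uses a uniformly random partition, and the SDBB uses a new random subset for each draw. The guarantee in \citet[Section 2.1]{BP} has the form
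\begin{equation}\label{old}
\frac1s\sum_{j=1}^s\xi\big\{\mathcal L\big(\sqrt n(T(\PL)-T(\Pj))\big)\big\}
-\xi\big\{\mathcal L\big(\sqrt n(T(\PBB)-T(\Pn))\big)\big\}\overset P\to0,
\end{equation}
where $T$ is a functional, $\xi$ is a summary, and $\mathcal L$ is the law given the data and the partition.

Limits are taken along any sequence of pairs $(n,b)$ with $b\to\infty$, and $x\gg y$ means $x/y\to\infty$. We fix a countable $P_0$-Donsker class $\F$ of Borel functions with a finite envelope and $\sup_f|P_0f|<\infty$, and write $\|\mu\|=\sup_{f\in\F}|\mu f|$. Orthants and half-spaces are covered, since restricting them to rational parameters does not change the norm. Let $\G$ be the $P_0$-Brownian bridge and $\Su$ its support, a separable closed subspace of $\ell^\infty(\F)$.

Functionals $T(Q)$ are real-valued functions of $(Qf)_{f\in\F}$, measurable in the atoms and weights of a discrete $Q$. We use three conditions, in which $t_k\downarrow0$, $z\in\Su$, $Q_k$ and $Q_k'$ are probability measures, and $T'$ is continuous and linear on $\Su$.
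\begin{itemize}
\item[(L)] If $(Q_k-P_0)/t_k\to z$ and $(Q_k'-P_0)/t_k\to z$, then $T(Q_k')-T(Q_k)=o(t_k)$.
\item[(H)] If $(Q_k-P_0)/t_k\to z$, then $(T(Q_k)-T(P_0))/t_k\to T'(z)$.
\item[(U)] If $Q_k\to P_0$ and $(Q_k'-Q_k)/t_k\to z$, then $(T(Q_k')-T(Q_k))/t_k\to T'(z)$.
\end{itemize}
Condition (H) is Hadamard differentiability at $P_0$, the hypothesis named by \citet{BP}, and (U) is its uniform version. Condition (L) is weaker than both. It also holds for all directionally Hadamard differentiable and all locally Lipschitz functionals.

The distinction between (H) and (U) matters. A random subset lies at distance of order $b^{-1/2}$ from $P_0$, and (H) does not control increments of size $n^{-1/2}$ so far away. For every $b=o(n)$, Proposition~\ref{random} gives a functional satisfying (H) for which the BLBB and SDBB posteriors collapse to a point along a subsequence. Thus, with random subsets, \eqref{old} requires more than (H).

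\subsection{Sorted bag of little Bayesian bootstraps}\label{sorted}

Fix a one-to-one Borel map $\tau:\mathbb X\to[0,1]$. For $p=1$ we take an increasing map, and in general we can map each coordinate into $(0,1)$ and interleave the binary digits. Sort the observations by $\tau$ and cut the list of indices into consecutive strata $S_1,\ldots,S_b$ of size $K$.

We call a partition \emph{stratified} if each subset $j$ contains exactly one observation $Y_{j,l}$ from each stratum $S_l$, and the subsets are labeled in uniformly random order. The \emph{sorted partition} deals out each stratum by an independent uniform permutation. For any stratified partition, with $W$ independent of the data and the partition, we realize the little Bayesian bootstrap as
\begin{equation}\label{couple}
\PL=\sum_{l=1}^bW_l^\ast\delta_{Y_{j,l}},\qquad W_l^\ast=\sum_{i\in S_l}W_i .
\end{equation}
The vector $W^\ast$ is ${\rm Dirichlet}(K,\ldots,K)$. In practice it is sampled directly, so a draw costs exactly what it costs in the BLBB.

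Theorem~\ref{thm1} shows that, for the sorted partition, every Donsker class and every $b\to\infty$,
\begin{align}
\sqrt n\,E\big\|(\PL-\Pj)-(\PBB-\Pn)\big\|&\to0,\label{fluct}\\
\epsilon_b:=\sup_K\sqrt b\,E\|\Pj-\Pn\|&\to0.\label{center}
\end{align}
Theorem~\ref{thm3} then gives our main conclusion. If $T$ satisfies (L) and
\begin{equation}\label{thresh}
\sqrt n\,E\|\Pj-\Pn\|\to0,
\end{equation}
then
\begin{equation}\label{new}
\sqrt n\,\{T(\PL)-T(\PBB)\}\overset P\to0 .
\end{equation}
Condition~\eqref{thresh} holds whenever $K\epsilon_b^2\to0$, so every Donsker class admits some $b=o(n)$.

Under (H) and \eqref{thresh}, we recover \eqref{old}. If the limit law is nondegenerate, one subset also gives the endpoints of BB credible intervals up to $o_P(n^{-1/2})$. Under (U), the centered version of \eqref{new}, and hence \eqref{old}, holds for every $b\to\infty$. The number $s$ of subsets may grow arbitrarily if $\xi$ is bounded or if the summaries are combined by their median. Drawing a new stratified subset at each iteration gives the same guarantees for the SDBB (Corollary~\ref{cor}).

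\subsection{Balanced bag of little Bayesian bootstraps}\label{balanced}

When $\F$ is known, we can deal out the strata more carefully. We split the data recursively into two nearly equal parts, dividing each stratum in the same proportion and keeping both parts close to their parent in $\|\cdot\|$. We consider two kinds of classes.
\begin{itemize}
\item[(O)] $\F$ consists of the indicators of the orthants $(-\infty,t]$, $t\in\mathbb R^p$. We set $\eta_b=Cb^{-1}\{\log(2b)\}^{p+1/2}$.
\item[(E)] $|f|\le1$ for $f\in\F$ and, for some $v>2$, the $L_2(Q)$ covering numbers of $\F$ at radius $\epsilon\le1$ are at most $A\epsilon^{-v}$ for all probability measures $Q$. We set $\eta_b=Cb^{-1/2-1/v}$.
\end{itemize}
The constant $C$ depends only on $p$, or on $(A,v)$. Half-spaces in $\mathbb R^p$, $p\ge2$, satisfy (E) with $v=2p$ by Haussler's packing lemma \citep[Chapter 5]{Mat99}. Theorem~\ref{thm2} provides a stratified partition, which we call \emph{balanced}, that retains \eqref{fluct} and satisfies
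\begin{equation}\label{bal}
\max_j\|\Pj-\Pn\|\le\eta_b\quad\text{for every dataset.}
\end{equation}
Hence \eqref{new} holds as soon as $\sqrt n\,\eta_b\to0$.

Smoother functionals allow smaller subsets. Let $\alpha>1$ and $r=\lceil\alpha\rceil-1$, and give the finite signed measures of total mass zero the norm $\|\cdot\|$. We say that $T$ is \emph{$\alpha$-smooth} if $\mu\mapsto T(P_0+\mu)$ extends to a ball around zero with $r$ bounded Fr\'echet derivatives, the last of which is H\"older of exponent $\alpha-r$.

For $k\le r$, let $\hat A_k$ be the average of $K$ independent evaluations of $T(k^{-1}\sum_{i\le k}\mathbb P_{J_i})$, with the $J_i$ independent and uniform on $\{1,\ldots,K\}$. Following the generalized jackknife of \citet{SGO}, put
\[
\hat\theta=\sum_{k=1}^rc_k\hat A_k,\qquad c_k=\frac{(-1)^{r-k}k^{r-1}}{(k-1)!\,(r-k)!}.
\]
This center is computed once, and each evaluation involves at most $rb$ observations. If $\sqrt n\,\eta_b^\alpha\to0$, Theorem~\ref{thm3} gives
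\begin{equation}\label{newsmooth}
\sqrt n\,\{\hat\theta+T(\PL)-T(\Pj)-T(\PBB)\}\overset P\to0 .
\end{equation}

\subsection{Optimality of the subset sizes}\label{optimal}

A \emph{$b$-point procedure} is a measurable algorithm that learns about $T$ only by evaluating it at probability measures on $\mathbb X$ with at most $b$ atoms. It may make any finite number of adaptive evaluations, place atoms outside the sample, randomize, and use all of $\Xn$, $\F$ and $P_0$.

Let $\mathcal T_1$ be the family of functionals satisfying (H) with $T'(\G)$ nondegenerate. For $\alpha>1$, let $\mathcal T_\alpha$ consist of its $\alpha$-smooth members. A procedure is \emph{consistent} on a family if, for each member, it estimates the posterior median of $T(\PBB)$ with error $o_P(n^{-1/2})$. This asks for much less than \eqref{new}.

The relevant quantity is
\[
a(b)=\inf\{\|Q-P_0\|:\ Q\text{ is a probability measure with at most $b$ atoms}\}.
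\]
By Theorem~\ref{thm4}, for every Donsker class, the condition $\sqrt n\,a(b)\to0$ is necessary and sufficient for the existence of a procedure consistent on $\mathcal T_1$, up to a factor of two in $b$. Moreover, no single sequence $b=o(n)$ works for all Donsker classes, so the absence of a rate in \eqref{center} is unavoidable.

For half-spaces and a density bounded away from zero on $\mathbb X=[0,1]^p$, Theorem~\ref{thm5} shows that, for every $\alpha\ge1$, consistency on $\mathcal T_\alpha$ with $O(b)$ atoms is possible if and only if
\[
b\gg n^{p/(\alpha(p+1))}.
\]
Our procedures succeed throughout this range, with no logarithmic loss.

\subsection{Extension to the Dirichlet process}

A Dirichlet process posterior can be written as $R_nP^{\rm DP}+(1-R_n)\PBB$, where $P^{\rm DP}$ is a prior draw and $R_n=O_P(1/n)$ is a beta variable \citep[see][Section 2.4]{BP}. Its little version replaces $\PBB$ by $\PL$. Suppose that $\|P^{\rm DP}\|<\infty$ almost surely and that \eqref{fluct} and \eqref{thresh} hold. Then both measures are within $o_P(n^{-1/2})$ of $\PBB$. By Lemma~\ref{delta}, their values of $T$ differ by $o_P(n^{-1/2})$ under (L).

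\section{Applications}\label{apps}

\subsection{Functionals of the distribution function}\label{cdf}

For $p=1$, sorting is enough. A half-line splits at most one stratum, so \eqref{bal} holds with $\eta_b=1/b$, and $\|\PL-\PBB\|\le\max_lW_l^\ast$ for every dataset and every draw. Hence \eqref{new} holds for $b\gg\sqrt n$. This covers, for example, quantiles at points of positive density.

In any dimension, the balanced partition gives \eqref{new} for $b\gg\sqrt n(\log n)^{p+1/2}$. This includes the exponents $0.6$, $0.7$ and $0.8$ used by \citet{BP}. The same partition serves all functionals satisfying (L), including nondifferentiable ones such as the Kolmogorov distance to a model. If some marginal of $P_0$ is continuous, then $a(b)\ge1/(2b)$, so $b\gg\sqrt n$ is necessary.

\subsection{Logistic regression}

Suppose that the observations lie in $[0,1]^p$. Integrating by parts in each coordinate gives $|\mu g|\le C\|g\|_{C^p}\|\mu\|$ for the orthant norm. The expected logistic score is therefore an infinitely differentiable function of the measure and the coefficients. If the population maximizer exists and has nonsingular information, the implicit function theorem shows that each coefficient is $\alpha$-smooth for all $\alpha$.

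Plain averaging ($r=1$) then locates the posterior for $b\gg n^{1/4}(\log n)^{p+1/2}$. With random subsets, its bias is typically of order $1/b$, which calls for $b\gg\sqrt n$. Taking $\alpha>1/(2\gamma)$ gives \eqref{newsmooth} for $b\asymp n^\gamma$ with any $\gamma\in(0,1)$.

Sorting also addresses the rare categories that \citet{BP} leave for future work. If $\tau$ orders the data first by a categorical predictor, each level splits at most two strata. A level observed $m$ times then appears between $m/K-2$ and $m/K+2$ times in every subset.

\section{Discussion}\label{disc}

We have shown that, with a suitable partition, a little Bayesian bootstrap approximates the BB draw by draw, and we have determined how small its subsets can be. The price is a preprocessing step. The sorted partition needs one sort, which can be done in external memory. The balanced partition can choose its signs in blocks of $O(b\log^2n)$ observations, but it is computationally heavier and its constants deteriorate with $p$. Our results are theoretical, and we have not assessed them numerically.

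The lower bounds apply to procedures that treat $T$ as a black box. Known structure can circumvent them, as in the lossless method of \citet{BP}. They also concern location: if only a centered summary is wanted, one can bootstrap a subset at its own size and rescale \citep{BGZ}. We leave open whether an equally weighted stratified partition can attain the threshold of Theorem~\ref{thm4} for orthants with $p\ge2$, where our bounds differ by logarithmic factors.

\section*{Supplementary Material}

This material has five parts, which treat random partitions, sorted partitions, balanced partitions, functionals, and lower bounds. We abbreviate \citet{VW} as VW. Constants $c,C>0$ may change from line to line and never depend on $n$ or $b$.

\subsection*{S1. Random partitions}

\begin{proposition}\label{random}
Let $\liminf b/n=0$, let $P_0=N(0,1)$, and let $\F$ consist of the identity function. There is a functional satisfying (H), with $T'(z)=z$, such that for a uniformly random subset $\Pr\{T(\PL)=T(\Pj)\}\to1$ along a subsequence. The centered and scaled BLBB and SDBB posteriors then tend to a point mass, whereas that of the BB tends to $N(0,1)$.
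\end{proposition}

\begin{proof}
Pass to a subsequence on which $K\to\infty$ and the sets $\{x:K^{-1/6}b^{-1/2}\le|x|\le b^{-1/4}\}$ are disjoint. On each set let $g(x)=\delta\lfloor x/\delta\rfloor$ with $\delta=K^{-1/3}b^{-1/2}$, and let $g(x)=x$ elsewhere. On each set $|g(x)-x|\le K^{-1/6}|x|$, so $g'(0)=1$. Take $T(Q)=g(\int x\,dQ)$.

The mean of $\Pj$ is $N(0,1/b)$. With probability tending to one it lies in the current set, farther than $K^{-5/12}b^{-1/2}$ from its boundary and from $\delta\mathbb Z$. The mean of $\PL$ differs from it by $O_P(n^{-1/2})=O_P(K^{-1/2}b^{-1/2})$. Both means thus lie on the same step of $g$ with probability tending to one.
\end{proof}

\subsection*{S2. Sorted partitions}

Fix $j$ and write $Y_l=Y_{j,l}$. For $i\in S_l$, put $d_i=\delta_{X_i}-\delta_{Y_l}$. Represent $W_i=\zeta_i/\zeta_+$, where the $\zeta_i$ are independent standard exponentials with sum $\zeta_+$, and put $e_i=\zeta_i-1$. Define
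\[
M_n=n^{-1/2}\sum_{i=1}^ne_id_i,\qquad
V_n(f)=\frac1n\sum_{l=1}^b\sum_{i\in S_l}\{f(X_i)-\bar f_l\}^2,
\]
where $\bar f_l$ is the mean of $f$ over stratum $l$.

\begin{lemma}\label{basic}
For $f\in L_2(P_0)$, $\sup_KEV_n(f)\to0$ as $b\to\infty$. For every stratified partition,
\begin{gather}
E(M_nf)^2=E\,\frac1n\sum_i(d_if)^2=2EV_n(f),\label{var}\\
\sqrt n\,E\|(\PL-\Pj)-(\PBB-\Pn)\|\le E\|M_n\|+E\|\Pj-\Pn\|.\label{reduce}
\end{gather}
\end{lemma}

\begin{proof}
The ranges of $\tau$ over the strata have total length at most one. Hence $V_n(g\circ\tau)\le{\rm Lip}(g)^2/b$ for Lipschitz $g$. A Borel injection has a Borel inverse on its image, so the functions $g\circ\tau$ are dense in $L_2(P_0)$. The first claim follows from $V_n(f)\le2V_n(g\circ\tau)+2\Pn(f-g\circ\tau)^2$.

Given the data, $Y_l$ is uniform on its stratum, which gives \eqref{var}. Finally, let $\Delta=(\PBB-\Pn)-(\PL-\Pj)=\sum_i(W_i-1/n)d_i$. Then
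\[
\zeta_+\Delta=\sqrt n\,M_n-(\zeta_+-n)(\Pn-\Pj).
\]
The variable $\zeta_+$ is independent of $W$, the data and the partition, with $E\zeta_+=n$ and $E|\zeta_+-n|\le\sqrt n$. Taking norms and expectations gives \eqref{reduce}.
\end{proof}

Let $Z(x)=\delta_x-P_0$. Let $\|\mu\|_\delta$ be the supremum of $|\mu(f-g)|$ over $f,g\in\F$ with ${\rm Var}_{P_0}(f-g)<\delta^2$. Since $\F$ is Donsker, it is totally bounded in this semimetric, $E\|Z(X_1)\|<\infty$, and
\[
\lim_{\delta\downarrow0}\limsup_{k\to\infty}k^{-1/2}E\Big\|\sum_{i\le k}Z(X_i)\Big\|_\delta=0
\]
(VW, Lemmas 2.3.9 and 2.3.11). Thus, for each $\epsilon>0$ there are $\delta>0$ and $B<\infty$ with
\begin{equation}\label{donsker}
E\Big\|\sum_{i\le k}Z(X_i)\Big\|_\delta\le B\,1\{k\ge1\}+\epsilon\sqrt k\qquad\text{for all }k\ge0.
\end{equation}
The next lemma transfers this bound to a sorted subset. The strata depend on the data, and we remove them from the problem by Le Cam's Poissonization device (VW, Section 3.5).

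\begin{lemma}\label{poisson}
Consider the sorted partition. Given the data and the partition, let $u_1,\ldots,u_b$ be independent with a fixed common law that has mean zero, variance one and fourth moment at most $9$. Under \eqref{donsker}, with an absolute constant $C$,
\[
E\Big\|b^{-1/2}\sum_lu_lZ(Y_l)\Big\|_\delta\le C(Bb^{-1/4}+\epsilon).
\]
\end{lemma}

\begin{proof}
Given the data, the terms $U_l=u_lZ(Y_l)$ are independent and centered. Take conditionally independent copies $U_{l,k}$, with $U_{l,1}=U_l$, and independent ${\rm Poisson}(1)$ variables $N_l$. Given the data and the $U_l$, the sum $\sum_l\sum_{k\le N_l}U_{l,k}$ has mean $\Pr(N_1\ge1)\sum_lU_l$. By Jensen's inequality,
\[
\Pr(N_1\ge1)\,E\Big\|\sum_lU_l\Big\|_\delta\le E\Big\|\sum_l\sum_{k\le N_l}U_{l,k}\Big\|_\delta
=E\Big\|\sum_{i=1}^nw_iZ(X_i)\Big\|_\delta,
\]
where $w_i$ is the total multiplier received by observation $i$.

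By Poisson splitting, given the data, the $w_i$ are independent compound Poisson variables with rate $1/K$ and jumps distributed as $u_1$. This law does not involve the strata, so the $w_i$ are independent of the data. Also $\Pr(w_i\ne0)\le1/K$ and $Ew_i^4\le9/K+3/K^2\le12/K$. Therefore
\[
E\max_i|w_i|\le(12b)^{1/4},\qquad n\Pr(|w_1|>t)\le b\min(1,12t^{-4}).
\]
Write $w_i=\int_0^\infty(1\{w_i>t\}-1\{w_i<-t\})\,dt$. Applying \eqref{donsker} given the $w_i$, and then Jensen's inequality, yields
\begin{align*}
E\Big\|\sum_iw_iZ(X_i)\Big\|_\delta&\le2B\,E\max_i|w_i|+2\epsilon\int_0^\infty\{n\Pr(|w_1|>t)\}^{1/2}dt\\
&\le4Bb^{1/4}+8\epsilon\sqrt b.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm1}
For the sorted partition and every Donsker class as in Section~\ref{main}, \eqref{center} holds, and \eqref{fluct} holds uniformly in $K$ as $b\to\infty$.
\end{theorem}

\begin{proof}
Fix $\epsilon$, take $\delta$ and $B$ from \eqref{donsker}, and take a finite $\delta$-net $\F_0\subset\F$. For any random signed measure $L$,
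\begin{equation}\label{net}
E\|L\|\le\sum_{f\in\F_0}\{E(Lf)^2\}^{1/2}+E\|L\|_\delta.
\end{equation}
First let $L=\sqrt b(\Pj-\Pn)=b^{-1/2}\sum_l\{Z(Y_l)-E[Z(Y_l)\mid\Xn]\}$. The $Y_l$ are conditionally independent, so $E(Lf)^2=EV_n(f)$. Conditional symmetrization and Lemma~\ref{poisson} with random signs give $E\|L\|_\delta\le2C(Bb^{-1/4}+\epsilon)$.

Next let $L=M_n$, which equals
\[
n^{-1/2}\sum_ie_iZ(X_i)-b^{-1/2}\sum_lu_lZ(Y_l),\qquad u_l=K^{-1/2}\sum_{i\in S_l}e_i.
\]
The $u_l$ are standardized ${\rm Gamma}(K)$ variables, with fourth moment $3+6/K\le9$. Lemma~\ref{poisson} applies to the second sum, and also to the first by using $n$ strata of size one. Again $E\|L\|_\delta\le2C(Bb^{-1/4}+\epsilon)$.

In both cases, the finite sum in \eqref{net} tends to zero uniformly in $K$ by Lemma~\ref{basic}. Let $b\to\infty$, then $\epsilon\downarrow0$, and use \eqref{reduce}.
\end{proof}

\subsection*{S3. Balanced partitions}

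The next lemma adapts to pairs of points the chaining argument of \citet{Mat95} and the factorization argument of \citet{Larsen}.

\begin{lemma}\label{signs}
For any $m$ pairs $(x_i,y_i)$ there are signs $\sigma_i$ with $\|\sum_i\sigma_i(\delta_{x_i}-\delta_{y_i})\|\le D(m)$, where $D(m)=C\{\log(2m)\}^{p+1/2}$ under (O) and $D(m)=Cm^{1/2-1/v}$ under (E).
\end{lemma}

\begin{proof}
Let $\mathcal V\subset\mathbb R^m$ be the set of vectors $(f(x_i)-f(y_i))_{i\le m}$, $f\in\F$.

\emph{Case (O).} We use the following consequence of the theorem of \citet{Ban}; see \citet{Larsen}. If a matrix with $N$ rows factors as $A_1A_2$, where the rows of $A_1$ and the columns of $A_2$ have Euclidean norms at most $a_1$ and $a_2$, then some sign vector satisfies $|A_1A_2\sigma|_\infty\le Ca_1a_2\sqrt{\log(2N)}$.

Replace the coordinates of the $2m$ points by their ranks, and let $\Lambda=1+\lceil\log_2(2m)\rceil$. The trace of an orthant is a disjoint union of at most $\Lambda^p$ dyadic boxes, and each point lies in at most $\Lambda^p$ such boxes. This factors the matrix with rows $\mathcal V$, with $a_1^2\le\Lambda^p$, $a_2^2\le2\Lambda^p$ and $N\le(2m+1)^p$.

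\emph{Case (E).} We use the partial coloring lemma of \citet{LM}. Given $z^0\in[-1,1]^m$, vectors $w_k$, and $\lambda_k\ge0$ with $\sum_k\exp(-\lambda_k^2/16)\le m/16$, there is $z\in[-1,1]^m$ with at least half of its coordinates equal to $\pm1$ and $|\langle z-z^0,w_k\rangle|\le\lambda_k|w_k|$ for all $k$. This form, with exact signs and countably many vectors, follows from theirs by compactness.

Apply (E) to the empirical measure of the $2m$ points. For each $k\ge0$ we obtain a net $\mathcal V_k\subset\mathcal V$ of radius $2^{-k}\sqrt m$ and size at most $A'2^{kv}$, where $A'$ depends only on $(A,v)$. Suppose that $m\ge32A'$, and let $k_0$ be the largest integer with $A'2^{k_0v}\le m/32$. Impose $\lambda=0$ on the vectors of $\mathcal V_{k_0}$. For $k>k_0$, link each point of $\mathcal V_k$ to a nearest point of $\mathcal V_{k-1}$, and impose on their difference
\[
\lambda=4\{(v+1)(k-k_0)\log2\}^{1/2}.
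\]
The sum in the partial coloring lemma is at most $(m/32)(1+\sum_{i\ge1}2^{-i})=m/16$. Each net point of level above $k_0$ is an element of $\mathcal V_{k_0}$ plus at most one link per level, and these points are dense in $\mathcal V$. Hence
\[
\sup_{w\in\mathcal V}|\langle z-z^0,w\rangle|\le C\sqrt m\sum_{k>k_0}2^{-k}\sqrt{k-k_0}\le Cm^{1/2-1/v}.
\]
Start from $z^0=0$ and repeat on the coordinates that are not yet $\pm1$. Their number is at least halved each time, so the errors sum geometrically because $v>2$. Round the last $O(1)$ coordinates arbitrarily.
\end{proof}

\begin{theorem}\label{thm2}
Under (O) or (E), for every $b$ and $K$ there is a stratified partition satisfying \eqref{bal}. Every such partition satisfies \eqref{fluct}.
\end{theorem}

\begin{proof}
\emph{Construction.} We use the binary rounding of \citet{LSV} within strata. Consider $N=kb$ observations, $k\ge2$ from each stratum, and put $\theta=\lfloor k/2\rfloor/k\in[1/3,1/2]$. Choose dyadic rationals $x_i\in[0,1]$ that sum to $\lfloor k/2\rfloor$ in each stratum and satisfy $\sum_i|x_i-\theta|\le1$.

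Suppose that all $x_i$ are multiples of $2^{-t}$, with $t\ge1$. Each stratum has an integer sum, so it contains an even number of odd multiples. Pair these within strata. In each pair, add $2^{-t}$ to one entry and subtract it from the other, as the signs of Lemma~\ref{signs} dictate. The entries remain in $[0,1]$ and become multiples of $2^{1-t}$. The stratum sums are unchanged, and $\sum_ix_i\delta_{X_i}$ moves by at most $2^{-t}D(N)$.

We end with the indicator of a set that has $\lfloor k/2\rfloor$ observations per stratum. The empirical measures of this set and of its complement are within $3\{1+D(N)\}/N$ of that of the parent. Split recursively until $k=1$, and label the resulting subsets at random. Along each branch, a child has at most $2/3$ the size of its parent. In both cases of Lemma~\ref{signs},
\begin{equation}\label{geom}
\{1+D(N)\}/N\le C(b/N)^{1/2}D(b)/b\qquad(N\ge b).
\end{equation}
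The errors therefore sum to at most $CD(b)/b$, which is \eqref{bal}.

If the signs are instead chosen separately in blocks of $m\asymp b\log^2n$ pairs, each of the $O(\log n)$ levels with $N>m$ contributes at most $CD(m)/m$. By \eqref{geom}, this changes only the constant, as claimed in Section~\ref{disc}.

\emph{Fluctuations.} By \eqref{reduce}, it suffices to show that $E\|M_n\|\to0$. The $Y_l$ are now dependent, so Lemma~\ref{poisson} is unavailable. Orthants form a VC class, so in both cases $\F$ has uniformly polynomial covering numbers. Put
\[
R^2=\frac1n\sum_ie_i^2,\qquad \hat\sigma^2=\sup_{f\in\F}\frac1n\sum_ie_i^2(d_if)^2\le4R^2.
\]
Symmetrize $M_n$ with random signs and condition on everything else. The resulting process is subgaussian for a semimetric bounded by $2R\|f-g\|_{L_2(Q)}$, where $Q$ is the probability measure proportional to $\sum_l\sum_{i\in S_l}e_i^2(\delta_{X_i}+\delta_{Y_l})$. Dudley's entropy bound (VW, Corollary 2.2.8) and $ER^2=1$ give
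\[
E\|M_n\|\le C\,E\int_0^{\hat\sigma}\{1+\log(2R/t)\}^{1/2}dt\le C\,E(R\hat\sigma)^{1/2}\le C(E\hat\sigma^2)^{1/4}.
\]

By \citet{vH}, a countable, uniformly bounded class on a standard Borel space that is totally bounded in $L_1(Q)$ for all $Q$ has finite $L_1(Q)$ bracketing numbers for all $Q$. Cover $\F$ by finitely many bounded brackets $[g,g+w]$ with $P_0w\le\epsilon$. For $f$ in such a bracket,
\[
(d_if)^2\le2|d_if|\le2\{|d_ig|+|d_iw|+w(X_i)\}.
\]
By Lemma~\ref{basic} and the Cauchy--Schwarz inequality, $n^{-1}\sum_ie_i^2(|d_ig|+|d_iw|)\to0$ in mean. By the law of large numbers, $n^{-1}\sum_ie_i^2w(X_i)\to P_0w$ in mean. There are finitely many brackets, so $\limsup E\hat\sigma^2\le2\epsilon$, and $\epsilon$ is arbitrary.
\end{proof}

\subsection*{S4. Functionals and posterior summaries}

Call a sequence $Z_n$ \emph{tight in $\Su$} if for each $\epsilon>0$ there is a compact $\mathcal C\subset\Su$ such that $\liminf\Pr\{\dist(Z_n,\mathcal C)<\delta\}\ge1-\epsilon$ for all $\delta>0$. Weak convergence to $\G$ implies this property, and sums preserve it. Both $\sqrt n(\Pn-P_0)$ and $\sqrt n(\PBB-\Pn)$ converge weakly to $\G$, the latter also conditionally on the data in probability \citep{PW}. Hence these two sequences and $\sqrt n(\PBB-P_0)$ are tight in $\Su$.

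\begin{lemma}\label{delta}
Let $T$ satisfy (L). If $\sqrt n(Q_n-P_0)$ is tight in $\Su$ and $\sqrt n\|Q_n'-Q_n\|\overset P\to0$, then $\sqrt n\{T(Q_n')-T(Q_n)\}\overset P\to0$.
\end{lemma}

\begin{proof}
Fix a compact $\mathcal C\subset\Su$ and $\epsilon>0$. There is $\delta>0$ such that $t<\delta$, $\dist((Q-P_0)/t,\mathcal C)<\delta$ and $\|Q'-Q\|<\delta t$ imply $|T(Q')-T(Q)|\le\epsilon t$. Otherwise, counterexamples with $\delta=1/k$ would, by compactness, have a subsequence contradicting (L). Apply this with $t=n^{-1/2}$.
\end{proof}

\begin{theorem}\label{thm3}
Use the coupling \eqref{couple} with the sorted partition or, under (O) or (E), the balanced partition.
\begin{itemize}
\item[(a)] If $T$ satisfies (L) and \eqref{thresh} holds, then \eqref{new} holds and $\sqrt n\{T(\Pj)-T(\Pn)\}\overset P\to0$.
\item[(b)] If $T$ satisfies (U), then for every $b\to\infty$,
\[
\sqrt n\,[\{T(\PL)-T(\Pj)\}-\{T(\PBB)-T(\Pn)\}]\overset P\to0.
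\]
\item[(c)] If $\F$ is bounded, $T$ is $\alpha$-smooth, and \eqref{bal} holds for numbers $\eta_b$ with $\sqrt b\,\eta_b\to0$ and $\sqrt n\,\eta_b^\alpha\to0$, then \eqref{newsmooth} holds.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By \eqref{fluct} and \eqref{thresh}, Lemma~\ref{delta} applies to the pairs $(\PBB,\PL)$ and $(\Pn,\Pj)$.

(b) Fix a compact $\mathcal C\subset\Su$ and $\epsilon>0$. The same compactness argument gives $\delta>0$ such that $t<\delta$, $\|Q-P_0\|<\delta$, $z\in\mathcal C$ and $\|(Q'-Q)/t-z\|<\delta$ imply $|\{T(Q')-T(Q)\}/t-T'(z)|\le\epsilon$. Both $\Pn$ and $\Pj$ tend to $P_0$ in probability. By tightness and \eqref{fluct}, for a suitable $\mathcal C$ the implication applies with arbitrarily high limiting probability to $(\Pn,\PBB)$ and $(\Pj,\PL)$, with $t=n^{-1/2}$ and the same $z$.

(c) The derivative of $T$ is continuous at $P_0$, so (U) holds. By (b), it remains to show that $\hat\theta-T(\Pn)=o_P(n^{-1/2})$. Condition on the data and the partition. With probability tending to one, all $\Pj$ lie in the ball on which $T$ is smooth, and we work on this event.

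The measures $\Delta_i=\mathbb P_{J_i}-\Pn$ are independent and centered, with norm at most $\eta_b$. If $\bar\Delta$ is the mean of $k$ of them, Taylor's formula gives
\[
T(\Pn+\bar\Delta)=T(\Pn)+\sum_{m=1}^r\frac1{m!}T^{(m)}(\Pn)[\bar\Delta,\ldots,\bar\Delta]+O(\eta_b^\alpha).
\]
Expand the $m$th term by multilinearity and group the $m$-tuples of indices by their pattern of ties. A pattern with $q$ distinct indices occurs $k(k-1)\cdots(k-q+1)$ times. Its expectation does not depend on $k$, and it vanishes if some index occurs only once. Thus only $1\le q\le m/2$ contributes. After division by $k^m$, the expectation of the $m$th term is a polynomial in $1/k$ of degree at most $m-1$ with no constant term.

The $c_k$ are the Lagrange weights that evaluate at zero a polynomial of degree at most $r-1$ from its values at $1,1/2,\ldots,1/r$. The conditional bias of $\hat\theta$ is therefore $O(\eta_b^\alpha)=o(n^{-1/2})$. Each evaluation is within $C\eta_b$ of $T(\Pn)$, so the conditional variance is $O(\eta_b^2/K)=O(b\eta_b^2/n)=o(1/n)$.
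\end{proof}

\begin{corollary}\label{cor}
Let $U=\sqrt n\{T(\PBB)-T(\Pn)\}$. In any case of Theorem~\ref{thm3}, let $U_j=\sqrt n\{T(\PL)-T(\Pj)\}$. We may also take the full-data centering
\[
U_j=\sqrt n\{T(\PL)-T(\Pn)\}\quad\text{or}\quad U_j=\sqrt n\{\hat\theta+T(\PL)-T(\Pj)-T(\Pn)\}
\]
in case (a) or (c), respectively, with $\mathcal L$ also conditioning on $\hat\theta$ in case (c).
\begin{itemize}
\item[(i)] The bounded Lipschitz distance between $\mathcal L(U_j)$ and $\mathcal L(U)$ tends to zero in mean. The same holds for the laws given $\Xn$ alone, as in the SDBB.
\item[(ii)] Suppose also that (H) holds and that $\xi$ is weakly continuous at the law of $T'(\G)$. Then the mean of $\xi\{\mathcal L(U_j)\}-\xi\{\mathcal L(U)\}$ over $j\le s$ tends to zero in probability for fixed $s$, and for arbitrary $s\le K$ if $\xi$ is bounded. The median does so for arbitrary $s\le K$.
\end{itemize}
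\end{corollary}

\begin{proof}
We have $U_j-U\overset P\to0$. The distance in (i) is at most the conditional expectation of $\min(2,|U_j-U|)$, which proves (i). Under (H), $\mathcal L(U)$ converges in probability to the law of $T'(\G)$ by the conditional delta method (VW, Theorem 3.9.11). Each difference in (ii) therefore tends to zero in probability. The differences are identically distributed, so the expected fraction of them exceeding $\epsilon$ in absolute value tends to zero, whatever $s$ is. All claims in (ii) follow.
\end{proof}

If $T'(\G)$ is nondegenerate, quantiles are admissible summaries. With the full-data centering, this gives the statement about credible intervals in Section~\ref{sorted}. It also shows that, for $T\in\mathcal T_1$, the BB posterior median is $T(\Pn)+o_P(n^{-1/2})$.

\subsection*{S5. Lower bounds}

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. The lower bounds do not require that $b$ divide $n$.

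\begin{lemma}\label{hide}
Let $f_0\in\F$ have positive variance, and let $(n_k,b_k)$ be a subsequence with $h_k=n_k^{-1/2}$ summable. Let $\psi_k$ be $[0,1]$-valued functionals such that $\psi_k(P_0)=1$, and $\psi_k(Q)=0$ whenever $Q$ has at most $b_k$ atoms. Suppose that, for every sequence of signs $\sigma$,
\[
T_\sigma(Q)=Qf_0+\sum_k\sigma_kh_k\psi_k(Q)
\]
satisfies (H) with derivative $z\mapsto z(f_0)$. Then no $b$-point procedure is consistent for all $T_\sigma$.
\end{lemma}

\begin{proof}
The BB posterior median of $T_\sigma$ is $\Pn f_0+\sum_l\sigma_lh_l+o_P(n^{-1/2})$. If the output $\hat m_n$ were consistent for every $\sigma$, we would have
\[
\Pr\Big\{\Big|\hat m_{n_k}-\mathbb P_{n_k}f_0-\sum_l\sigma_lh_l\Big|<h_k\Big\}\to1.
\]
By dominated convergence, this would remain true with independent uniform signs. However, at sample size $n_k$ no permitted evaluation depends on $\sigma_k$, so neither does $\hat m_{n_k}$. The event can hold for at most one value of $\sigma_k$, so its probability is at most $1/2$.
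\end{proof}

\begin{theorem}\label{thm4}
Let $\F$ be any Donsker class as in Section~\ref{main}.
\begin{itemize}
\item[(a)] If $\limsup\sqrt n\,a(2b)>0$, no $b$-point procedure is consistent on $\mathcal T_1$.
\item[(b)] If $\sqrt n\,a(b)\to0$, there are random measures $\hat Q$ with at most $2b$ atoms such that $\sqrt n\{T(\hat Q)-T(\PBB)\}\overset P\to0$ for all $T$ satisfying (L). In particular, a $2b$-point procedure is consistent on $\mathcal T_1$.
\end{itemize}
Moreover, if $\liminf b/n=0$, the hypothesis of (a) holds for some bounded Donsker class, with $P_0$ uniform on $[0,1]$.
\end{theorem}

\begin{proof}
For $z\in\Su$ and $\epsilon>0$, there are an integer $m$ and a probability measure $R$ with at most $m$ atoms such that
\begin{equation}\label{absorb}
\|\sqrt m(R-P_0)-z\|<\epsilon.
\end{equation}
Indeed, $\G$ charges the open $\epsilon$-ball around $z$, so the empirical process does too for large $m$. Write $h=n^{-1/2}$. If $Q$ has at most $b$ atoms and $n$ is large, then $Q'=(1-\sqrt m\,h)Q+\sqrt m\,hR$ is a probability measure with at most $2b$ atoms, and
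\begin{equation}\label{mix}
(Q'-P_0)/h=(1-\sqrt m\,h)(Q-P_0)/h+\sqrt m(R-P_0).
\end{equation}

(a) Work along a subsequence on which $a(2b)>4\epsilon h$ for a fixed $\epsilon>0$. Some $f_0\in\F$ has positive variance, since otherwise $a(1)=0$. Take finite sets $\{0\}\subset\mathcal C_1\subset\mathcal C_2\subset\cdots\subset\Su$ with dense union.

Fix $k$. We claim that, for large $n$, no $Q$ with at most $b$ atoms has $(Q-P_0)/h$ within $\epsilon$ of a point $z\in\mathcal C_k$. Otherwise, use \eqref{absorb} for $-z$. Then \eqref{mix} gives
\[
a(2b)/h\le2\epsilon+\sqrt m\,h(\|z\|+\epsilon)<3\epsilon
\]
for large $n$, uniformly over the finite set $\mathcal C_k$, which is a contradiction. Choose $n_k$ so that the claim holds and $h_{k+1}\le h_k/2$, and set
\[
\psi_k(Q)=\chi\big(\dist((Q-P_0)/h_k,\mathcal C_k)/\epsilon\big).
\]

To apply Lemma~\ref{hide}, it remains to verify (H). Let $t_i\downarrow0$ and $(Q_i-P_0)/t_i\to z\in\Su$. Let $k(i)$ be the least $k$ with $\psi_k(Q_i)\ne1$, with $k(i)=\infty$ and $h_\infty=0$ if there is none. Then $k(i)\to\infty$ because $0\in\mathcal C_k$, and
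\[
|T_\sigma(Q_i)-T_\sigma(P_0)-(Q_i-P_0)f_0|\le2h_{k(i)}.
\]
Suppose that $t_i/h_{k(i)}\to\lambda<\infty$ along a subsequence. Then $(Q_i-P_0)/h_{k(i)}\to\lambda z\in\Su$, so its distance to $\mathcal C_{k(i)}$ tends to zero. This contradicts $\psi_{k(i)}(Q_i)\ne1$. Hence $h_{k(i)}=o(t_i)$, which proves (H).

(b) Let $\hat Q$ minimize $\|Q-\PBB\|$ to within $1/n$ among measures with at most $2b$ atoms. A universally measurable choice exists \citep[Proposition 7.50]{BS}. Fix $\epsilon>0$. By tightness, there is a finite subset of $\Su$ such that, for large $n$ and with probability at least $1-\epsilon$, $(\PBB-P_0)/h$ is within $\epsilon$ of one of its points $z$. Take $R$ from \eqref{absorb}, and take $Q$ with at most $b$ atoms and $\|Q-P_0\|\le\epsilon h$. By \eqref{mix}, $\|Q'-\PBB\|\le3\epsilon h$. Thus $\sqrt n\|\hat Q-\PBB\|\overset P\to0$, and Lemma~\ref{delta} applies. For $T\in\mathcal T_1$, the median of $n$ conditionally independent draws of $T(\hat Q)$ is consistent.

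For the last claim, choose a subsequence with $n_k/b_k\ge2^k$, and divide $[0,1]$ into $4b_k$ equal intervals $I_{k,i}$. The map $\Phi(x)=(2^{-k/2}1\{x\in I_{k,i}\})_{k\ge1,\,i}$ takes values in the unit sphere of $\ell_2$. Let $\F$ consist of the functions $\langle u,\Phi\rangle$, with $u$ in a countable dense subset of the unit ball. This class is Donsker by the central limit theorem in Hilbert space. A measure with at most $2b_k$ atoms misses at least $2b_k$ of the $I_{k,i}$, so
\[
a(2b_k)^2\ge2^{-k}\cdot2b_k\cdot(4b_k)^{-2}\ge1/(8n_k).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm5}
Let $\mathbb X=[0,1]^p$, let $P_0$ have a density bounded away from zero, and let $\F$ be the half-spaces. Let $\alpha\ge1$.
\begin{itemize}
\item[(a)] If $b\gg n^{p/(\alpha(p+1))}$, then for all $T\in\mathcal T_\alpha$ the balanced partition (the sorted one if $p=1$) satisfies \eqref{new} when $\alpha=1$ and \eqref{newsmooth} when $\alpha>1$. The resulting procedure is consistent on $\mathcal T_\alpha$.
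\item[(b)] Otherwise, for every fixed integer $M$, no $Mb$-point procedure is consistent on $\mathcal T_\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{thm2} and Section~\ref{cdf}, \eqref{bal} holds with $\eta_b=Cb^{-(p+1)/(2p)}$. Apply Theorem~\ref{thm3}, and estimate the median by $T(\Pj)$ or $\hat\theta$.

(b) Replacing $b$ by $Mb$, we may take $M=1$. For a signed measure $\mu$ on the cube with total mass zero, define the Hilbertian norm
\[
|\mu|_H^2=\int_{|u|=1}\int_{\mathbb R}\mu\{x:u^\top x\le t\}^2\,dt\,du
=\frac1\pi\int_{\mathbb R^p}|\hat\mu(\omega)|^2|\omega|^{-p-1}d\omega.
\]
The identity follows from Plancherel's theorem in $t$ and polar coordinates. The first integrand vanishes for $|t|>\sqrt p$, so $|\mu|_H\le C\|\mu\|$. We claim that every $Q$ with at most $b$ atoms satisfies
\begin{equation}\label{alex}
|Q-P_0|_H\ge c\,b^{-(p+1)/(2p)}.
\end{equation}
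This is a weighted form of the bound of \citet{Alexander}, and we prove it with the test functions of \citet{Bakh}.

Divide the cube into $L^p$ open subcubes, where $L=\lceil(2b)^{1/p}\rceil$. At least half of them contain no atom of $Q$. Place in each of these a copy of a fixed nonzero, nonnegative smooth bump, shrunk by the factor $L$ in its argument, and let $g$ be the sum. Then $Qg=0$ and $P_0g\ge c$. Also $\|g\|_2\le C$, and the derivatives of $g$ of order $p+1$ have $L_2$ norms at most $CL^{p+1}$. The Cauchy--Schwarz inequality gives $\int|\hat g|^2|\omega|^{p+1}d\omega\le CL^{p+1}$. Applying it again yields
\[
c\le|(Q-P_0)g|\le C|Q-P_0|_H\,L^{(p+1)/2},
\]
which proves \eqref{alex}.

Along a subsequence, $b\le Cn^{p/(\alpha(p+1))}$, so the right side of \eqref{alex} is at least $cn^{-1/(2\alpha)}$. For $\alpha=1$, this gives $\limsup\sqrt n\,a(2b)>0$, and Theorem~\ref{thm4}(a) concludes the proof.

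For $\alpha>1$, put $\rho_k=ch_k^{1/\alpha}$ and thin the subsequence so that $\rho_{k+1}\le\rho_k/2$. Set $\psi_k(P_0+\mu)=\chi(|\mu|_H^2/\rho_k^2)$. By \eqref{alex}, $\psi_k$ vanishes on measures with at most $b_k$ atoms. For $m\ge1$, the $m$th derivative of $h_k\psi_k$ with respect to $|\cdot|_H$ is bounded by $C\rho_k^{\alpha-m}$. It vanishes outside the shell $\rho_k/\sqrt2\le|\mu|_H\le\rho_k$, and these shells are disjoint.

The series $\sum_k\sigma_kh_k\psi_k$ and its first $r$ derivatives therefore converge uniformly, and its first derivative vanishes at $P_0$. Between two points at distance $t$, the $r$th derivative of one term changes by at most
\[
C\min(\rho_k^{\alpha-r},\rho_k^{\alpha-r-1}t)\le Ct^{\alpha-r},
\]
and at most two terms contribute. Since $|\cdot|_H\le C\|\cdot\|$, every $T_\sigma$ belongs to $\mathcal T_\alpha$. Lemma~\ref{hide} completes the proof.
\end{proof}

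\end{document}
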